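# ON ENTROPY BOUNDS VALID FOR ALL DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study upper confidence bounds that keep their level for every density and every sample size. The targets are the entropy $H(p)$ and the empirical entropy $H_n(p)$, which is minus the normalized log-likelihood of the true density. Accuracy is measured over $s$-Hölder densities on $[0,1]^d$ that are bounded away from zero. For all $s$ and $d$, the smallest mean excess of such a bound has order $\max\{n^{-4s/(4s+d)},n^{-3s/(2s+d)}\}$ for $H_n(p)$ and $\max\{n^{-1/2},n^{-3s/(2s+d)}\}$ for $H(p)$. Comparing one model-free statistic with the maximized likelihood then gives a goodness of fit test with guaranteed level for any null model. For $s\geqslant d/4$ and models of small bracketing entropy, this test attains Ingster's rate. Under local smoothness and moment conditions, the bound for $H_n(p)$ extends, with logarithmic losses, to densities that vanish or have unbounded support.

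## 1. Introduction

Let $\mathbf X^n=(X_1,\dots,X_n)$ consist of independent observations with an unknown density $p$ on $\mathbb R^d$. We are interested in two unobservable quantities,
$$
H(p)=-\int p(x)\log p(x)\,dx,\qquad H_n(p)=-\frac1n\sum_{i=1}^n\log p(X_i).
$$

For $d=1$, El Haje Hussein and Golubev [6] split the centered $m$-spacing entropy estimator into three parts: $H_n(p)$, a term whose law does not depend on $p$, and a remainder. They showed that the remainder is negligible under conditions on the smoothness and the tails of $p$. The second term has variance about $1/(3mn)$ for large $m$. This suggests that what the spacing method really recovers is $H_n(p)$, and that this can be done with an error much smaller than $n^{-1/2}$.

This is also why the method is useful in testing. The tests of Vasicek [22] and Song [21] reject a model $\mathcal P_0$ when $\inf_{f\in\mathcal P_0}H_n(f)$ is well above the spacing estimator. For a general model the level of such a test is asymptotic and rests on regularity conditions. So does the coverage of the confidence intervals that follow from [1, 4, 6].

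We ask how much accuracy survives when validity may not depend on any conditions. Useful lower bounds for the entropy are then impossible, since $p$ may oscillate on a scale that the sample does not resolve. A test, however, needs only an upper bound. Fix $\alpha\in(0,1/2)$ and call a statistic $U$ a *universal bound for $H_n$* if
$$
\mathbf P_p\{H_n(p)\leqslant U\}\geqslant1-\alpha\quad\text{for every density }p. \tag{1}
$$
Universal bounds for $H$ are defined in the same way. Until Section 4, all densities live on $[0,1]^d$.

Let $s>0$, $L>1$ and $k=\lceil s\rceil-1$. Denote by $\mathcal H(s,L)$ the set of densities with $1/L\leqslant p\leqslant L$ whose derivatives of order $k$ are Hölder with exponent $s-k$ and constant $L$. The *excess* of a bound for $H_n$ is
$$
\sup_{p\in\mathcal H(s,L)}\mathbf E_p[U-H_n(p)]_+,
$$
and similarly for $H$. Smoothness thus affects how tight a bound is, but not whether it is valid.

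The standard way to obtain (1) is the Markov inequality. For any probability density $f_n$ of the whole sample,
$$
U=-n^{-1}\log[\alpha f_n(\mathbf X^n)] \tag{2}
$$
is a universal bound. Applied sequentially or to a held-out sample, this is the universal inference of Wasserman, Ramdas and Balakrishnan [23]. Such a bound pays for learning the density. Its excess is at least of order $n^{-2s/(2s+d)}$, the redundancy rate of universal coding (see [24] and Theorem 3 below).

To see how one can do better, let $q$ be a preliminary estimator built from other data, and put
$$
D(p\|q)=\int p\log\frac pq,\qquad D_n(p\|q)=H_n(q)-H_n(p).
$$
We need lower confidence bounds for these quantities. With $u=p/q-1$,
$$
D(p\|q)=\int\phi(u)\,q,\qquad \phi(u)=(1+u)\log(1+u)-u .
$$
The term $u^2/2$ of $\phi$ can be estimated far more accurately than $u$ itself, but it is not a minorant of $\phi$. The cubic Taylor polynomial is one:
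$$
0\leqslant\phi(u)-\frac{u^2}2+\frac{u^3}6\leqslant\frac{u^4}3,\qquad u\geqslant-1. \tag{3}
$$
On a grid of $K$ cubes, estimating the quadratic and cubic terms costs $\sqrt K/n$ and $K/n^{3/2}$, and the approximation error is $K^{-2s/d}$. Balancing these errors leads to
$$
r_n=\max\bigl\{n^{-4s/(4s+d)},\,n^{-3s/(2s+d)}\bigr\}.
$$
The first term is the larger one when $s>d/4$. Two obstacles remain. Projections that exploit smoothness $s>1$ do not obey the Jensen inequality, so they need not preserve the minorant. Also, the variances are not bounded uniformly over all densities. We construct a cubic minorant that survives projection and leaves a gap large enough to absorb the variance.

One-sided inference without assumptions goes back to Donoho [5]. A distribution-free entropy bound on the line is given in [14], and spacing e-values for a simple hypothesis in [9]. For *estimation* of $H(p)$, the lower bound $\max\{n^{-1/2},n^{-4s/(4s+d)}\}$ is due to Birgé and Massart [2]. It is attained in [13] for $s>d/4$ and in [12] for $d=1$, $s<1/4$; see [8] for vanishing densities. The rate $n^{-4s/(4s+d)}$ is also Ingster's squared separation rate in testing [10], reached for particular composite models in [7].

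Several of our tools are borrowed. The correction of a preliminary estimator by U-statistics comes from [2, 12, 13, 18], and the estimation of its loss from [19]. We also use the dual form of the divergence [17] and the median of blocks [16]. The lower bound matches moments, as in [15] and in tolerant testing [3, 11].

Our aim is to prove that the smallest possible excess has order $r_n$ for $H_n$ and $n^{-1/2}+r_n$ for $H$. Hence the classical rates need no assumptions for validity when $s\geqslant d/4$. Below this threshold they are unattainable, and the exponent $3s/(2s+d)$ takes over. The constants in our statistics are computable, but we do not optimize them.

## 2. Construction of universal bounds

Fix an integer $\ell\geqslant0$, put $A=4L^2$, and let $s\leqslant\ell+1$. The letters $C,c$ stand for positive constants depending only on $d,\ell,L,s,\alpha$. Constants that enter the definition of a statistic do not depend on $s$.

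Let $K$ be a power of $2^d$, and let $I_1,\dots,I_K$ be the dyadic cubes of volume $1/K$. Denote by $\mathcal Q_K$ the set of densities $q$ with $1/A\leqslant q\leqslant A$ that are polynomials of degree at most $\ell$ on each $I_j$. These sets increase with $K$. The whole section rests on the following lemma.

**Lemma 1.** *Let $\lambda\geqslant1$, and let $N\geqslant3$ be an integer with $N\lceil8\lambda\rceil\leqslant n$. Let $K\leqslant N^{3/2}$, $q\in\mathcal Q_K$, and*
$$
\delta=\frac{\sqrt K}{N}+\frac K{N^{3/2}} .
$$
*There is a statistic $\widehat D$ such that, for every density $p$,*
$$
\mathbf P_p\bigl\{\widehat D>\min[D(p\|q),D_n(p\|q)]\bigr\}\leqslant3e^{-\lambda}, \tag{4}
$$
*and, for $p\in\mathcal H(s,L)$,*
$$
\mathbf E_p|\widehat D-D(p\|q)|+\mathbf E_p|\widehat D-D_n(p\|q)|
\leqslant C\Bigl[\delta+K^{-2s/d}+\|p-q\|_4^4+\frac{\|p-q\|_2^2}{\sqrt K}\Bigr]. \tag{5}
$$

We first derive the bounds for $H_n$ and $H$ from it.

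**Theorem 1.** *For all $n\geqslant1$ and $\lambda\geqslant1$ there is a statistic $U$ with $\mathbf P_p\{H_n(p)>U\}\leqslant6e^{-\lambda}$ for every density $p$, and with excess at most $C\lambda r_n$. It can be chosen independently of $s\in(0,\ell+1]$, with excess at most $C[\lambda+\log\log(n+2)]\,r_n$.*

**Proof.** Let $N$ be the largest integer with $N\lceil8\lambda\rceil\leqslant\lfloor n/2\rfloor$. If $N<3$, take $U=\lambda/n$. It is valid by the Markov inequality. Since $n\leqslant C\lambda$, its excess is at most $\lambda/n+\log L\leqslant C\lambda r_n$.

Otherwise, let $K_0$ and $K$ be the largest powers of $2^d$ with
$$
K_0\leqslant N^{d/(2s+d)},\qquad K\leqslant\min\bigl\{N^{2d/(4s+d)},N^{3d/(4s+2d)}\bigr\}.
$$
Then $K_0\leqslant K\leqslant N^{3/2}$ and $\delta+K^{-2s/d}\leqslant Cr_N$.

Split the sample into halves. From the first half construct the estimator $q\in\mathcal Q_{K_0}$ of Lemma 5. It satisfies
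$$
\mathbf E\|p-q\|_4^4\leqslant C(K_0/N)^2\leqslant Cr_N,\qquad K^{-1/2}\,\mathbf E\|p-q\|_2^2\leqslant C\delta .
$$
On the second half, compute the average of $-\log q(X_i)$ and subtract the statistic $\widehat D$ of Lemma 1. Given $q$, the result is at least the average of $-\log p(X_i)$ over this half, except with probability $3e^{-\lambda}$. By (5), the mean absolute difference between the two is at most $Cr_N\leqslant C\lambda r_n$. Exchange the halves, and let $U$ be the average of the two results, weighted by the sizes of the halves.

The construction depends on $s$ only through the pair $(K_0,K)$, which takes at most $b=(1+2\log_2n)^2$ values. To remove this dependence, replace $\lambda$ by $\lambda+\log b$ and take the smallest of the resulting bounds. □

Let $z_\alpha$ be the upper $\alpha$-quantile of $\mathcal N(0,1)$, and let $\sigma^2(p)=\operatorname{Var}_p\log p(X_1)$.

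**Theorem 2.** *There is a universal bound for $H$ with excess at most $C(n^{-1/2}+r_n)$. There is also a universal bound for $H$, not depending on $s$, such that for all $p\in\mathcal H(s,L)$ with $d/4<s\leqslant\ell+1$,*
$$
U=H_n(p)+\frac{z_\alpha\sigma(p)}{\sqrt n}+o_P(n^{-1/2}). \tag{6}
$$

The right-hand side of (6) is the usual asymptotic bound based on an efficient estimator. Here its level is guaranteed for all $p$ and $n$.

**Proof.** Since $H(p)\leqslant0$ on the unit cube, we may put $U=0$ when $n$ is too small for the constructions below. We use the identity
$$
H(p)=-\int p\log q-D(p\|q).
$$
Let $q$ come from the first part of the sample. Let $\bar Y$ and $\hat\sigma^2$ be the empirical mean and variance of $Y_i=-\log q(X_i)$ over the second part, and note that $|Y_i|\leqslant\log A$.

For the first claim, take $q$ and $\widehat D$ as in Theorem 1 with $\lambda=\log(4/\alpha)$, and put $U=\bar Y+Cn^{-1/2}-\widehat D$. The Hoeffding inequality and (4) give validity, and (5) gives the excess.

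For the second claim, build $q$ from $\lfloor n/\log n\rfloor$ observations with $K_0\asymp n^{2/3}$. Apply Lemma 1 to the other $n'$ observations with $\lambda=\log n$, $N\asymp n/\log n$ and $K\asymp n/\log^4n$. Put
$$
U=\bar Y+\frac{z\hat\sigma+(z+1)(n')^{-1/8}}{\sqrt{n'}}-\widehat D .
$$
By Lemma 6 and (4), we can choose $z=z(n)\to z_\alpha$ so that $U$ is universal.

If $s>d/4$, Lemma 5 gives $\mathbf E\|p-q\|_4^4\leqslant Cn^{-2/3}\log^2n$. The mean of the right-hand side of (5) is then $o(n^{-1/2})$. So, up to $o_P(n^{-1/2})$, $\bar Y-\widehat D$ is the average of $-\log p(X_i)$ over the second part. Since $n'/n\to1$ and $\hat\sigma\to\sigma(p)$ in probability, (6) follows. □

### 2.1. Auxiliary lemmas

Fix a cube $I_j$ and rescale it to the unit cube. Let $\nu$ be the probability measure on it with density proportional to $q$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. For an integer $\ell'\geqslant2\ell$, to be chosen below, define
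$$
V=\{\pi/q:\deg\pi\leqslant\ell\},\qquad W=\{\pi/q^2:\deg\pi\leqslant\ell'\},
$$
where $\pi$ runs over polynomials. Then $1\in V\subset W$, and $v^2\in W$ for $v\in V$. By the equivalence of norms on polynomials,
$$
\|v\|_\infty+\operatorname{Lip}(v)\leqslant C\|v\|,\qquad v\in V, \tag{7}
$$
with $C$ independent of $q$ and $\ell'$.

Let $e=(e_1,e_2,\dots)$ be an orthonormal basis of $W$ that starts with $e_1=1$ and whose first $\dim V$ elements span $V$. Once $\ell'$ is fixed, $|e|\leqslant C$. For an integrable function $u\geqslant-1$, put
$$
\theta=\int e\,u\,d\nu,\qquad v=\sum_{k\leqslant\dim V}\theta_ke_k,\qquad w=\sum_{k>\dim V}\theta_ke_k .
$$
Our minorant is
$$
F(\theta)=\int\Bigl(\frac{v^2}2-\frac{v^3}6\Bigr)d\nu-B(2+\theta_1)\|w\|^2 ,
$$
where $B$ is a constant. It is a cubic polynomial in $\theta$ with bounded coefficients and no constant or linear terms.

**Lemma 2.** *One can choose $\ell'$ and $B$, depending only on $d,\ell,L$, so that the following holds. For every integrable $u\geqslant-1$ there is a function $g$ with $|g|\leqslant C\min(|\theta|,1)$ and*
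$$
\Gamma(g):=\int\bigl[g(1+u)-e^g+1\bigr]d\nu\ \geqslant\ F(\theta)+c|\theta|^3\mathbf 1\{|\theta|>1\}. \tag{8}
$$
*If moreover $u\leqslant AL$, then*
$$
\int\phi(u)\,d\nu\leqslant F(\theta)+C\|u-v\|^2+C\int u^4d\nu . \tag{9}
$$

**Proof.** Put $\gamma(y)=y-y^2/2$ for $y\leqslant1$ and $\gamma(y)=1/2$ for $y>1$. Consider
$$
\chi(y)=(1+y)\gamma(y)-e^{\gamma(y)}+1-\frac{y^2}2+\frac{y^3}6 .
$$
We have $\chi(0)=0$ and
$$
\chi'(y)=\begin{cases}(1-y)\bigl(1+y-e^{y-y^2/2}\bigr),&y<1,\\ (1-y)^2/2,&y>1.\end{cases}
$$
Thus $\chi'(y)$ has the sign of $y$ for $y\ne1$. Moreover, $\chi(y)\sim y^4/12$ at zero, and $\chi(y)\asymp|y|^3$ at $\pm\infty$. Hence $\chi(y)\geqslant cy^4/(1+|y|)$ on the whole line. With $a=\|v\|_\infty$, (7) yields
$$
\int\chi(v)\,d\nu\geqslant\frac{c_0a^4}{1+a}, \tag{10}
$$
where $c_0\in(0,1)$ does not depend on $\ell'$.

Take $g=\gamma(v)$. Since $\int v(u-v)\,d\nu=0$,
$$
\Gamma(g)=\int\Bigl(\frac{v^2}2-\frac{v^3}6\Bigr)d\nu+\int\chi(v)\,d\nu+\int(g-v)(u-v)\,d\nu. \tag{11}
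$$

We bound the last term. The inequalities $|\gamma(y)-y|\leqslant y^2/2$ and $|\gamma'(y)-1|\leqslant|y|$ give $\|g-v\|_\infty\leqslant a^2/2$ and $\operatorname{Lip}(g-v)\leqslant Ca^2$. If $a\leqslant1$, then $g-v=-v^2/2$ belongs to $W$. If $a>1$, we approximate the Lipschitz function $q^2(g-v)$ by a polynomial. By the Jackson theorem, we can fix $\ell'$ so that in both cases some $z\in W$ satisfies
$$
\|g-v-z\|_\infty\leqslant\frac{c_0}{32}\,a^2\,\mathbf 1\{a>1\},\qquad\|z\|\leqslant a^2 .
$$
We have $\int z(u-v)\,d\nu=\int zw\,d\nu$. Also, $1+u\geqslant0$ and $\int u\,d\nu=\int v\,d\nu$, so $\int|u-v|\,d\nu\leqslant2(1+a)$. Therefore
$$
\Bigl|\int(g-v)(u-v)\,d\nu\Bigr|\leqslant a^2\|w\|+\frac{c_0}4\frac{a^4}{1+a}
\leqslant\frac{c_0}2\frac{a^4}{1+a}+\frac{1+a}{c_0}\|w\|^2. \tag{12}
$$

Next, $\int|u|\,d\nu\leqslant2+\theta_1$ and $\theta_1\geqslant-1$, so $1+a+|\theta|\leqslant C(2+\theta_1)$. We can thus fix $B$ so that $B(2+\theta_1)\geqslant(1+a)/c_0+|\theta|$ always holds. Then (10)–(12) give
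$$
\Gamma(g)\geqslant F(\theta)+\frac{c_0}2\frac{a^4}{1+a}+|\theta|\,\|w\|^2\geqslant F(\theta)+2c|\theta|^3\mathbf 1\{|\theta|>1\}, \tag{13}
$$
where the last step uses $|\theta|^2\leqslant a^2+\|w\|^2$.

Let $b_0=\max(1,\sqrt{2/c})$. If $|\theta|\leqslant b_0$, then $|g|\leqslant C\min(|\theta|,1)$ and (8) is proved. If $|\theta|>b_0$, then $g\leqslant1/2$ gives
$$
\Gamma(g)\leqslant\frac{1+\theta_1}2+1\leqslant2|\theta|\leqslant c|\theta|^3 .
$$
By (13), $F(\theta)+c|\theta|^3\leqslant0$ in this case, so (8) holds with $g=0$.

For (9), note that $u$, $v$ and $\theta$ are now bounded. Hence $|u^3-v^3|\leqslant C[(u-v)^2+u^4]$. It remains to use (3), the identity $\|u\|^2-\|v\|^2=\|u-v\|^2$, and $\|w\|\leqslant\|u-v\|$. □

Now let $u=p/q-1$. Write $e^j$, $\theta^j$, $F_j$ for the objects attached to $I_j$, and put $Q_j=\int_{I_j}q\geqslant1/(AK)$ and $b_j=|\theta^j|$. Define
$$
S_2=\sum_jQ_jb_j^2,\qquad S_3=\sum_{j:\,b_j>1}Q_jb_j^3,\qquad \Phi=\sum_jQ_jF_j(\theta^j)-\frac{S_2}{\sqrt K}.
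$$

Let $Z(x)$ be the vector with blocks $e^j(x)\mathbf 1\{x\in I_j\}/Q_j$. Then $(\theta^j)_j=\mathbf E_pZ(X_1)-\mathbf E_qZ(X_1)$, so $\Phi$ is a known cubic polynomial in $\zeta=\mathbf E_pZ(X_1)$. Given $N$ observations, replace each monomial $\zeta_{a_1}\cdots\zeta_{a_k}$ by the average of $Z_{a_1}(X_{i_1})\cdots Z_{a_k}(X_{i_k})$ over distinct indices. This gives an unbiased estimator $\widehat\Phi$ of $\Phi$.

**Lemma 3.** *For every $\eta>0$ there is a constant $C_\eta$ such that, for every density $p$,*
$$
\bigl(\operatorname{Var}_p\widehat\Phi\bigr)^{1/2}\leqslant\eta\Bigl(\frac{S_2}{\sqrt K}+S_3\Bigr)+C_\eta\delta .
$$

**Proof.** The Taylor formula at $\zeta$ writes $\widehat\Phi-\Phi$ as a sum of degenerate U-statistics with kernels
$$
\frac1{k!}\,\Phi^{(k)}[Z(X_1)-\zeta,\dots,Z(X_k)-\zeta],\qquad k=1,2,3 .
$$
Centering is an orthogonal projection, so
$$
\operatorname{Var}\widehat\Phi\leqslant C\sum_{k=1}^3N^{-k}\,\mathbf E\bigl(\Phi^{(k)}[Z(X_1),\dots,Z(X_k)]\bigr)^2 .
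$$
The $k$-th form vanishes unless all $k$ points lie in one cube $I_j$. This has probability at most $[Q_j(1+b_j)]^k$. In that case the form is bounded in absolute value by $CQ_j^{1-k}$ times $b_j(1+b_j)$, $1+b_j$ or $1$, for $k=1,2,3$ respectively. Thus
$$
\operatorname{Var}\widehat\Phi\leqslant C\sum_jQ_j\Bigl[\frac{b_j^2(1+b_j)^3}N+\frac{K(1+b_j)^4}{N^2}+\frac{K^2(1+b_j)^3}{N^3}\Bigr].
$$
If $b_j>1$, then $b_j\leqslant(AKS_3)^{1/3}$. With $\omega=K^2/N^3\leqslant1$, we obtain
$$
\operatorname{Var}\widehat\Phi\leqslant C\Bigl[\frac{S_2}N+\delta^2+S_3^{5/3}\omega^{1/3}+S_3^{4/3}\omega^{2/3}+S_3\,\omega\Bigr].
$$
Take square roots. For any $\eta'>0$,
$$
\sqrt{S_2/N}\leqslant\eta'S_2/\sqrt K+\delta/\eta' . \tag{14}
$$
By the Young inequality, the root of each of the last three terms is at most $\eta'S_3+C_{\eta'}\omega$. Since $\omega\leqslant\sqrt\omega\leqslant\delta$, the lemma follows. □

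### Proof of Lemma 1

Compute $\widehat\Phi$ on $J=\lceil8\lambda\rceil$ disjoint blocks of $N$ observations, and let $\widetilde\Phi$ be a median of these values. Put
$$
\widehat D=\widetilde\Phi-C_*\delta,
$$
where $C_*=C_*(d,\ell,L)$ is chosen below.

Let $p$ be arbitrary. Glue the functions $g$ of Lemma 2 into one function on $[0,1]^d$. It depends on $p$ and $q$, but not on the data. Summing (8) with weights $Q_j$ gives
$$
G:=\int gp-\int(e^g-1)q\ \geqslant\ \Phi+\frac{S_2}{\sqrt K}+cS_3 .
$$
Each block deviates from $\Phi$ by more than two standard deviations with probability at most $1/4$. By the Hoeffding inequality, the median does so with probability at most $e^{-J/8}\leqslant e^{-\lambda}$. Outside this event, Lemma 3 with a small $\eta$ gives
$$
\widetilde\Phi\leqslant G-\frac{S_2}{2\sqrt K}+C\delta. \tag{15}
$$

Since $g(1+u)-e^g+1\leqslant\phi(u)$, we have $G\leqslant D(p\|q)$. To compare $G$ with $D_n(p\|q)$, note that
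$$
\mathbf E_p\prod_{i=1}^n\frac{q(X_i)e^{g(X_i)}}{p(X_i)}\leqslant\exp\Bigl\{n\int(e^g-1)q\Bigr\}.
$$
Hence, except with probability $e^{-\lambda}$,
$$
D_n(p\|q)\geqslant\frac1n\sum_{i=1}^ng(X_i)-\int(e^g-1)q-\frac\lambda n .
$$
Here $|g|\leqslant C$, $\lambda/n\leqslant1/N$, and
$$
\int g^2p\leqslant C\sum_jQ_j(1+b_j)\min(b_j^2,1)\leqslant CS_2 .
$$
By the Bernstein inequality and (14), outside one more event of probability $e^{-\lambda}$,
$$
D_n(p\|q)\geqslant G-C\sqrt{S_2/N}-C/N\geqslant G-\frac{S_2}{2\sqrt K}-C\delta .
$$
Together with (15), this proves (4) for a large enough $C_*$.

Now let $p\in\mathcal H(s,L)$. On each cube, $p$ is within $CK^{-s/d}$ of a polynomial of degree at most $\ell$, so $\|u-v\|\leqslant CK^{-s/d}$. By (9),
$$
0\leqslant D(p\|q)-\Phi\leqslant C\bigl[K^{-2s/d}+\|p-q\|_4^4\bigr]+S_2/\sqrt K .
$$
The Bessel and Jensen inequalities give $S_2\leqslant C\|p-q\|_2^2$ and $S_3\leqslant\sum_jQ_jb_j^4\leqslant C\|p-q\|_4^4$.

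At least half of the blocks are as far from $\Phi$ as their median is. Hence $\mathbf E|\widetilde\Phi-\Phi|\leqslant2(\operatorname{Var}\widehat\Phi)^{1/2}$, which is controlled by Lemma 3. Finally,
$$
\mathbf E|D_n(p\|q)-D(p\|q)|\leqslant\frac{C\|p-q\|_2}{\sqrt n}\leqslant C\Bigl[\frac{\|p-q\|_2^2}{\sqrt K}+\delta\Bigr].
$$
These estimates prove (5). □

## 3. Optimality of the rates

**Theorem 3.** *Let $s>0$ and $L>1$. For all large $n$:*

- *every universal bound for $H_n$ has excess at least $cr_n$;*
- *every universal bound for $H$ has excess at least $c(n^{-1/2}+r_n)$;*
- *every bound of the form* (2) *has excess at least $cn^{-2s/(2s+d)}$.*

*The first two claims hold even if the level is required only for infinitely differentiable densities with values in $[1/2,3/2]$.*

The proof compares two priors, only one of which has to respect the smoothness constraint. Let $\Theta$ stand for either $H(p)$ or $H_n(p)$.

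**Lemma 4.** *Let $\Pi_0$ be a prior on $\mathcal H(s,L)$ and $\Pi_1$ a prior on arbitrary densities. Assume that*

- *the two laws of $\mathbf X^n$ are within $1/8$ in total variation;*
- *$\Theta\leqslant a$ with probability at least $7/8$ under $\Pi_0$;*
- *$\Theta\geqslant a+\rho$ with probability at least $7/8$ under $\Pi_1$.*

*Then for every universal bound $U$ for $\Theta$ there is $p\in\mathcal H(s,L)$ with $\mathbf P_p\{U-\Theta\geqslant\rho\}\geqslant1/8$.*

**Proof.** The event $U\geqslant a+\rho$ has probability at least $7/8-\alpha$ under $\Pi_1$, hence at least $3/4-\alpha$ under $\Pi_0$. So $U-\Theta\geqslant\rho$ with probability at least $5/8-\alpha>1/8$ under $\Pi_0$. □

**Proof of Theorem 3.** Fix an infinitely differentiable function $\varphi$ supported inside the unit cube, with
$$
|\varphi|\leqslant1,\qquad\int\varphi=0,\qquad\mu_3:=\int\varphi^3>0,
$$
and let $\mu_2=\int\varphi^2$. Let $\varphi_j$ be its copy on $I_j$, with the same height. For $y\in[-1/2,1/2]^K$ put $p_y=1+\sum_jy_j\varphi_j$. Then
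$$
H(p_y)=-\frac1K\sum_j\psi(y_j),\qquad \operatorname{Var}_{p_y}H_n(p_y)\leqslant\frac C{nK}\sum_jy_j^2, \tag{16}
$$
where $\psi(t)=\int\phi(t\varphi)$. By (3),
$$
0\leqslant\psi(t)-\frac{\mu_2t^2}2+\frac{\mu_3t^3}6\leqslant\frac{t^4}3. \tag{17}
$$

Let $\beta=\kappa K^{-s/d}$ with a small constant $\kappa$. Under $\Pi_0$, let the $y_j$ be independent and equal to $\pm\beta$ with equal probabilities. Then $p_y\in\mathcal H(s,L)$. In Steps 1, 2 and 4 we have $\beta\to0$ and $n\beta^2\to\infty$. So, by (16) and (17), under $\Pi_0$
$$
\Theta=-\mu_2\beta^2/2+o_P(\beta^2). \tag{18}
$$
If $y'$ is an independent copy of $y$, the density $\bar p$ of $\mathbf X^n$ under $\Pi_0$ satisfies
$$
\int\bar p^{\,2}=\mathbf E\Bigl(1+\frac{\mu_2}K\sum_jy_jy_j'\Bigr)^n\leqslant\exp\Bigl(\frac{n^2\beta^4}{2K}\Bigr). \tag{19}
$$
Below, $K$ is always rounded up to a power of $2^d$.

*Step 1.* This is Ingster's construction [10]. Take $K=n^{2d/(4s+d)}$, and let $\Pi_1$ be concentrated at the uniform density, for which $\Theta=0$. The exponent in (19) is at most $\kappa^4/2$. So for small $\kappa$, Lemma 4 applies with $\rho\asymp\beta^2\asymp n^{-4s/(4s+d)}$.

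*Step 2.* Let $s<d/4$ and $K=n^{3d/(4s+2d)}\geqslant n$. We imitate many low bumps by a few high ones. Put $\tau=\mu_3/4$. Under $\Pi_1$, let the $y_j$ be independent with
$$
\mathbf P\{y_j=\tau\}=\frac{\beta^2}{\tau^2+\beta^2},\qquad\mathbf P\Bigl\{y_j=-\frac{\beta^2}\tau\Bigr\}=\frac{\tau^2}{\tau^2+\beta^2}.
$$
The first two moments are $0$ and $\beta^2$, as under $\Pi_0$. The third is $\beta^2(\tau+o(1))$, and the fourth is at most $\beta^2\tau^2$. By (17),
$$
\mathbf E\psi(y_j)\leqslant\beta^2\bigl[\mu_2/2-\mu_3^2/48+o(1)\bigr].
$$
Since $\operatorname{Var}\psi(y_j)\leqslant C\beta^2$ and $K\geqslant n$, (16) shows that under $\Pi_1$
$$
\Theta\geqslant-\mu_2\beta^2/2+\mu_3^2\beta^2/48+o_P(\beta^2). \tag{20}
$$

It remains to compare the two laws of the sample. Every $p_y$ gives mass $1/K$ to each cube, so the allocation of observations to cubes has the same law under both priors. Given the allocation, different cubes are independent. In a cube with $k$ observations, their rescaled joint density is
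$$
\sum_{S\subseteq\{1,\dots,k\}}\mathbf Ey_j^{|S|}\prod_{i\in S}\varphi(x_i)\ \geqslant\ 2^{-k}.
$$
For $k\leqslant2$ it is the same under both priors. For $k\geqslant3$, the products are orthogonal with norms at most one, and their coefficients differ by at most $2\beta^2$. So the squared Hellinger distance in this cube is at most $4^{k+1}\beta^4$.

A given cube receives $k$ observations with probability at most $(n/K)^k/k!$. The squared Hellinger distance between the two laws of $\mathbf X^n$ is therefore at most
$$
K\sum_{k\geqslant3}4^{k+1}\beta^4\frac{(n/K)^k}{k!}\leqslant\frac{C\beta^4n^3}{K^2}\leqslant C\kappa^4 .
$$
By (18) and (20), Lemma 4 applies with $\rho\asymp\beta^2\asymp n^{-3s/(2s+d)}$.

*Step 3.* For $\Theta=H(p)$, take $K=1$ and a small fixed $t>0$, so that $p_t\in\mathcal H(s,L)$ and $\psi'(t)>0$. Apply Lemma 4 to the point masses at $p_t$ and $p_{t-\kappa/\sqrt n}$. The total variation distance is at most $C\kappa$, and $\rho\asymp n^{-1/2}$. The first two claims are proved.

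*Step 4.* Take $K=n^{d/(2s+d)}$, so that $n\beta^2/K\leqslant\kappa^2$. Under $\Pi_0$, the Cauchy–Schwarz inequality and (19) give
$$
\mathbf E\sqrt{f_n(\mathbf X^n)}\leqslant\exp(\kappa^2n\beta^2/4).
$$
Hence the bound (2) is at least $-\kappa^2\beta^2/2-O_P(1/n)$. For $\kappa^2<\mu_2$, comparison with (18) proves the last claim. □

Combining Theorems 1–3, we obtain our main result.

**Theorem 4.** *Let $d\geqslant1$, $s>0$, $L>1$ and $\alpha\in(0,1/2)$. As $n\to\infty$,*
$$
\inf_U\sup_{p\in\mathcal H(s,L)}\mathbf E_p[U-H_n(p)]_+\asymp\begin{cases}n^{-4s/(4s+d)},&s\geqslant d/4,\\ n^{-3s/(2s+d)},&s<d/4,\end{cases}
$$
$$
\inf_U\sup_{p\in\mathcal H(s,L)}\mathbf E_p[U-H(p)]_+\asymp\begin{cases}n^{-1/2},&s\geqslant d/4,\\ n^{-3s/(2s+d)},&s<d/4.\end{cases}
$$
*Each infimum is over the upper bounds for the corresponding quantity that have level $1-\alpha$ for every density on $[0,1]^d$.*

## 4. Vanishing densities and goodness of fit

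We now return to $\mathbb R^d$. As in [6], we separate a set where the density is regular from a remainder of small probability. Here the statistic finds this set by itself.

Let $\mathcal D_n$ be the family of cubes $2^j(z+[0,1)^d)$ with $j\in\mathbb Z$, $z\in\mathbb Z^d$, $|j|\leqslant\log^2n$ and $|z|\leqslant\exp(\log^2n)$. For a cube $I$ of positive probability, let $p_I$ be the conditional density on $I$. Call $I$ *regular* if $p_I$, rescaled to a density on the unit cube, belongs to $\mathcal H(s,L)$.

**Theorem 5.** *For $n\geqslant3$ there is a statistic $U$, depending only on $d,\ell,L,\alpha$, that satisfies* (1) *for all densities on $\mathbb R^d$ and has the following property. Let $s\leqslant\ell+1$, and assume that*

- *$\mathbf E\,p^\varepsilon(X_1)+\mathbf E|X_1|^\varepsilon\leqslant R$ for some $\varepsilon>0$;*
- *$\mathbb Q$ is a union of $M\geqslant1$ disjoint regular cubes from $\mathcal D_n$.*

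*Then, with $C$ depending also on $\varepsilon$ and $R$,*
$$
\mathbf E_p[U-H_n(p)]_+\leqslant C\bigl[Mr_n\log^2n+\mathbf P_p\{X_1\notin\mathbb Q\}\log n\bigr].
$$

**Proof.** Put $\lambda=\log(8|\mathcal D_n|/\alpha)\leqslant C\log^2n$. For $I\in\mathcal D_n$, condition on which observations fall in $I$, and apply to them the version of Theorem 1 that does not depend on $s$. This gives a statistic $T_I$, equal to zero for an empty cube, such that
$$
T_I\leqslant\sum_{X_i\in I}\log p_I(X_i) \tag{21}
$$
except with probability $6e^{-\lambda}$. If $I$ is regular, the positive part of the gap in (21) has mean at most $Cnr_n\log^2n$, because $kr_k$ increases with $k$.

Let $\mathcal F=\{I_1,\dots,I_M\}$ be any nonempty family of disjoint cubes from $\mathcal D_n$. Let $I_0$ be the complement of their union. Write $n_j$ for the number of observations in $I_j$ and $P_j$ for its probability. With $p_*$ the product of $d$ standard Cauchy densities, put
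$$
\Lambda_{\mathcal F}=\sum_{j=1}^Mn_j\log P_j+\sum_{X_i\in I_0}\log p(X_i),
$$
$$
T_{\mathcal F}=\sum_{j=0}^Mn_j\log\frac{n_j}n+\sum_{X_i\in I_0}\log p_*(X_i)-M\log(n+1)-M\lambda .
$$
There are at most $(n+1)^M$ vectors of counts, and each satisfies $n!\prod_j(n_j/n)^{n_j}/n_j!\leqslant1$. Hence $\mathbf E\exp(T_{\mathcal F}-\Lambda_{\mathcal F})\leqslant e^{-M\lambda}$.

It follows that (21) and $T_{\mathcal F}\leqslant\Lambda_{\mathcal F}$ hold for all $I$ and $\mathcal F$ at once, except with probability
$$
6\alpha/8+\sum_{M\geqslant1}(\alpha/8)^M\leqslant\alpha .
$$
Adding to $\Lambda_{\mathcal F}$ the right-hand sides of (21) over $I\in\mathcal F$ gives $-nH_n(p)$. Therefore
$$
U=-\frac1n\max_{\mathcal F}\Bigl[T_{\mathcal F}+\sum_{I\in\mathcal F}T_I\Bigr]
$$
satisfies (1).

To bound the excess, take the family that forms $\mathbb Q$. Since $\sum_{j\geqslant1}n_j\log(nP_j/n_j)\leqslant n_0$,
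$$
\Lambda_{\mathcal F}-T_{\mathcal F}\leqslant n_0(1+\log n)+\sum_{X_i\in I_0}\log\frac{p}{p_*}(X_i)+CM\log^2n .
$$
For $\varepsilon'=\varepsilon/(4d)$, the moment condition gives $\mathbf E(p/p_*)^{\varepsilon'}(X_1)\leqslant C$. By the inequality $\varepsilon'\log t\leqslant\log n+t^{\varepsilon'}/n$, the positive part of the middle sum has mean at most $C(\mathbf En_0\log n+1)$. This completes the proof. □

Let $\mathcal P_0$ be an arbitrary set of densities, and let $U$ satisfy (1). Consider the test
$$
\text{reject }\mathcal P_0\quad\text{if}\quad\sup_{f\in\mathcal P_0}\sum_{i=1}^n\log f(X_i)<-nU. \tag{22}
$$
The model enters only through its maximized likelihood, and the same $U$ serves for all models.

Write $h^2(p,f)=\int(\sqrt p-\sqrt f)^2$. Let $\mathcal M(\eta)$ be the least number of functions $\bar f\geqslant0$ with $\int\bar f\leqslant1+\eta$ such that each $f\in\mathcal P_0$ lies below one of them. Probabilities are outer ones where needed.

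**Theorem 6.** *The test* (22) *has level at most $\alpha$ for every $\mathcal P_0$. If $h^2(p,f)\geqslant\rho$ for all $f\in\mathcal P_0$, then*
$$
\mathbf P_p\{\mathcal P_0\text{ is not rejected}\}\leqslant\frac4\rho\,\mathbf E_p[U-H_n(p)]_++\mathcal M(\rho/16)\,e^{-n\rho/8}.
$$

**Proof.** If $p\in\mathcal P_0$, rejection implies $H_n(p)>U$. This gives the level.

Let $f\leqslant\bar f$ with $f\in\mathcal P_0$ and $\int\bar f\leqslant1+\rho/16$. Then $h^2(f,\bar f)\leqslant\rho/16$, so $h^2(p,\bar f)\geqslant9\rho/16$ and $\int(p\bar f)^{1/2}\leqslant1-\rho/4$. By the Markov inequality,
$$
\mathbf P_p\{H_n(\bar f)\leqslant H_n(p)+\rho/4\}\leqslant e^{n\rho/8}(1-\rho/4)^n\leqslant e^{-n\rho/8}.
$$
If none of these $\mathcal M(\rho/16)$ events occurs and $U\leqslant H_n(p)+\rho/4$, the test rejects. □

On the unit cube, take $U$ from Theorem 1 with $\lambda=\log(6/\alpha)$, and assume that $\log\mathcal M(r_n)=o(nr_n)$. The test then reaches any prescribed power below one against alternatives from $\mathcal H(s,L)$ at squared distance $Cr_n$, with $C$ depending on that power. For $s\geqslant d/4$ no test has a better rate, even for the simple hypothesis of uniformity, by Step 1 above.

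For $s<d/4$, the rate $r_n$ is still the best possible for tests (22) with one $U$ for all models. Indeed, Step 2 gives $p\in\mathcal H(s,L)$ with $\mathbf P_p\{U\geqslant H_n(p)+\epsilon^2\}\geqslant1/8$, where $\epsilon^2=cr_n$. Let $f=(1\pm\epsilon)p$, with each sign taken on a set of probability $1/2$. Then $h^2(p,f)\asymp r_n$, while $H_n(f)-H_n(p)=\epsilon^2/2+o_P(\epsilon^2)$. So the hypothesis $\{f\}$ is retained with probability at least $1/8-o(1)$.

## 5. Examples

**1. Gaussian mixtures.** Let $\mathcal P_0$ consist of the mixtures of $k$ Gaussian densities on $\mathbb R^d$, with means and nonsingular covariance matrices in a compact set. This model is singular, but (22) has level at most $\alpha$ for it. The densities are Lipschitz in the parameters with an integrable envelope, so $\log\mathcal M(\eta)=O(\log(1/\eta))$.

Consider alternatives $p=fe^b$, where $f\in\mathcal P_0$ and $b$ lies in a bounded subset of the Hölder space $C^s(\mathbb R^d)$. A cube of side $C\sqrt{\log n}$ around the origin has probability at least $1-1/n$. On it, the derivatives of $f$ of order $j$ are bounded by $Cf\log^{j/2}n$. Hence, for large $n$, it is covered by $O(\log^{3d/2}n)$ disjoint regular cubes with side of order $1/\log n$. Theorem 5 gives
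$$
\mathbf E_p[U-H_n(p)]_+\leqslant Cr_n\log^{2+3d/2}n .
$$
By Theorem 6, the power tends to one once the squared Hellinger distance from $p$ to $\mathcal P_0$ is of larger order than this.

**2. Cauchy and beta densities.** These illustrate heavy tails, zeros and poles. Let $\varrho(x)$ be the distance from $x$ to $\{0,1\}$. In both cases $|p^{(j)}|\leqslant Cp/\varrho^j$ on the support. The part of the support where $n^{-C}\leqslant\varrho\leqslant n^C$ has probability at least $1-1/n$. It is covered by $O(\log^2n)$ disjoint dyadic intervals with lengths of order $\varrho/\log n$, and these are regular for large $n$. Theorem 5 with $s=\ell+1$ gives
$$
\mathbf E_p[U-H_n(p)]_+\leqslant Cn^{-1+1/(4\ell+5)}\log^4n .
$$

## 6. Appendix

The two facts below are standard, and we prove them in the form used above.

**Lemma 5.** *Let $K_0\leqslant n$ be a power of $2^d$. There is an estimator $q\in\mathcal Q_{K_0}$, based on $n$ observations, such that for $p\in\mathcal H(s,L)$ with $s\leqslant\ell+1$,*
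$$
\mathbf E\|p-q\|_4^4\leqslant C\bigl(K_0^{-2s/d}+K_0/n\bigr)^2 .
$$

**Proof.** Let $\tilde p$ be the projection estimator on piecewise polynomials of degree at most $\ell$, and let $\Delta_j=\sup_{I_j}|\tilde p-p|$. The bias is uniformly $O(K_0^{-s/d})$. In a bounded polynomial basis on $I_j$, each coefficient of $\tilde p$ is an average of $n$ independent variables bounded by $CK_0$, with variance at most $CK_0$. Hence
$$
\mathbf E\Delta_j^4\leqslant C\bigl(K_0^{-4s/d}+K_0^2/n^2\bigr).
$$
On each cube where $\tilde p$ leaves $[1/(2L),2L]$, replace it by $1$, and call the result $\check p$. A replacement occurs only if $\Delta_j\geqslant1/(2L)$, so $|\check p-p|\leqslant C\Delta_j$ on $I_j$. The density $q=\check p/\int\check p$ belongs to $\mathcal Q_{K_0}$, and $|q-\check p|\leqslant C\|\check p-p\|_4$. □

The next lemma is a simple version of the intervals of Romano and Wolf [20].

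**Lemma 6.** *Let $Y_1,\dots,Y_n$ be i.i.d. with $|Y_i|\leqslant a$. Let $\bar Y$ and $\hat\sigma^2$ be their empirical mean and variance. For all $z\geqslant0$,*
$$
\mathbf P\bigl\{\sqrt n(\mathbf EY_1-\bar Y)>z\hat\sigma+(z+1)n^{-1/8}\bigr\}\leqslant\mathbf P\{\mathcal N(0,1)>z\}+C(a)\,n^{-1/4}.
$$

**Proof.** Let $\sigma^2=\operatorname{Var}Y_1$. We have $\mathbf E(\hat\sigma-\sigma)^2\leqslant\mathbf E|\hat\sigma^2-\sigma^2|\leqslant C(a)n^{-1/2}$. So $\sigma\leqslant\hat\sigma+n^{-1/8}$ except with probability $C(a)n^{-1/4}$.

It remains to bound the probability that $\sqrt n(\mathbf EY_1-\bar Y)>z\sigma+n^{-1/8}$. If $\sigma\leqslant n^{-1/4}$, it is at most $n^{-1/4}$ by the Chebyshev inequality. Otherwise apply the Berry–Esseen theorem, whose error is at most $C(a)/(\sigma\sqrt n)\leqslant C(a)n^{-1/4}$. □
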